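\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\Fbar}{\overline{F}}
\newcommand{\Gbar}{\overline{G}}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\Pbar}{\overline{\Phi}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\wQ}{\widetilde{Q}}
\newcommand{\topr}{\stackrel{\mathrm{P}}{\longrightarrow}}
\newcommand{\todr}{\stackrel{\mathrm{D}}{\longrightarrow}}

\title{How Much Follow-up is Enough?\\
A Sharp Asymptotic Lower Bound for the Error of Greenwood's
Confidence Limit for a Cure Proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When follow-up has been judged sufficient, a cure proportion is commonly read
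from the plateau of the Kaplan--Meier estimator and given a lower confidence
limit by Greenwood's formula. We ask how often that limit is too high. We
assume independent censoring, continuous distributions and a limiting plateau
height strictly between 0 and 1, but nothing about tails. The error
probability, averaged logarithmically over sample sizes up to $N$, is shown to
be asymptotically at least an explicit function of $N$ and the number of
censored observations on the plateau. The bound is attained under regular
variation. With about $N^{1/3}$ such observations, a nominal error of 2.5\%
becomes more than 18\%. Further, asymptotic validity at a single confidence
level forces asymptotic normality. The proofs use an exact identity for
self-normalised L\'evy processes with jumps of one sign. Under additional tail
conditions we give two remedies: a corrected multiplier for the standard error,
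and a rank version of the Maller--Zhou test for sufficient follow-up.
\end{abstract}

\noindent{\bf Keywords} Sufficient follow-up; cure model; Greenwood's formula;
self-normalised sums.

\section{Introduction}\label{intro}

A Kaplan--Meier estimator (KME) which ends in a level stretch below height 1
suggests that part of the population is immune to, or cured of, the event under
study. Maller and Zhou (1996) set out the theory for such data, and Maller,
Resnick, Shemehsavar and Zhao (2024) survey its recent development. The usual
nonparametric analysis has two steps. One tests whether follow-up is
sufficient, in the sense that the support of the censoring distribution reaches
as far as that of the susceptible lifetimes. One then estimates the cure
proportion from the height of the level stretch, with a standard error from
Greenwood's formula.

Maller, Resnick and Shemehsavar (2021), hereafter MRS, supplied distribution
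theory for the first step. They showed that the statistic $nQ_n$ of Maller and
Zhou (1994) is asymptotically geometric with parameter $1/4$ when follow-up is
insufficient, provided that at the end of follow-up the censoring tail is
linear and the lifetime density is positive and continuous. Their underlying
question is how much confidence a sample allows in the presence of immunes.
They single out the number of censored observations on the level stretch as an
indicator, and they ask for statistics which measure the amount of follow-up as
well as test for it.

The confidence finally reported comes from the second step. The support
condition makes the estimator consistent (Maller and Zhou, 1992), but the
standard justification of Greenwood's interval needs an integrability condition
as well (Gill, 1983; Ying, 1989). Without a tail assumption the estimator need
not have a limiting distribution from which a coverage probability could be
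calculated.

Here we bound the coverage without a tail assumption. Suppose that censoring is
independent, the distributions are continuous and the limiting height of the
KME is in $(0,1)$. Place a lower limit for the cure proportion $z$ standard
errors below the estimate. If the level stretch in a sample of size $N$ holds
about $N^{1-1/\alpha}$ observations, $1\le\alpha\le2$, then the error
probability of the limit, in logarithmic average over sample sizes up to $N$,
is asymptotically at least
\begin{equation}\label{E}
\cE(\alpha,z):=\frac2\alpha\,\Pbar(r_\alpha z)
\end{equation}
(Theorem \ref{main}). Here $\Pbar$ is the standard normal tail, and $r_\alpha$
is a zero of a parabolic cylinder function, increasing from $r_1=0$ to $r_2=1$.
Regularly varying tails attain \eqref{E}, so they are the most favourable case.
The nominal error is achieved at one level only when the studentised estimator
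is asymptotically normal (Theorem \ref{single}).

Thus the count on the level stretch is a quantitative measure of follow-up. Its
critical order is $\sqrt N$, which is the order in the null case of MRS.
Section \ref{rank} uses this coincidence to adapt their test, with its
geometric critical values unchanged, so that under a regularity condition it
protects the second step too. Related work is discussed in Section \ref{disc}.
All proofs are in the Supplement which follows it.

\section{Confidence Limits for the Cure Proportion}\label{setup}

\subsection{Notation and model}\label{model}

We work in the iid censoring model, in the notation of MRS. Lifetimes $T_i^*$
have distribution function $F^*=pF$, where $0<p\le1$ and $F$ is proper and
continuous on $[0,\infty)$. The cure proportion is $1-p$. Censoring times $U_i$
are independent of the lifetimes and have a proper continuous distribution $G$.
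We observe the iid pairs $T_i=T_i^*\wedge U_i$, $C_i=\one(T_i^*\le U_i)$,
$1\le i\le n$. Bars denote tails, so $\Hbar=\Fbar^*\Gbar$ is the tail of $T_i$.
The right extremes of $F,G,H$ are $\tau_F,\tau_G,\tau_H$.

Put $p_G=pF(\tau_G)$. Then $p_G\le p$, with equality exactly when follow-up is
sufficient, that is, $\tau_F\le\tau_G$. Except in Section \ref{rank} we assume
\begin{equation}\label{A}
0<p_G<1 .
\end{equation}
This holds whenever there are immunes and failures can be observed.

Write $M(n)$ for the largest observation, $M_u(n)$ for the largest uncensored
one, and $K_n$ for the number of observations exceeding $M_u(n)$ (zero if all
are censored). Define $\hat\alpha_n\in[1,2]$, for $n\ge2$, by
\begin{equation}\label{ahat}
\frac1{\hat\alpha_n}=\max\Big\{\frac12,\ 1-\frac{\log(K_n+1)}{\log n}\Big\}.
\end{equation}

\subsection{Greenwood's limit and its error}

Let $R_i=\#\{j\le n:T_j\ge T_i\}$. The final height of the KME and its
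Greenwood standard error are
\[
\hat p_n=1-\prod_{i:\,C_i=1}\Big(1-\frac1{R_i}\Big),\qquad
\hat s_n=(1-\hat p_n)\hat\sigma_n,\qquad
\hat\sigma_n^2=\sum_{i:\,C_i=1}\frac1{R_i(R_i-1)},
\]
with $\hat s_n=0$ if $\hat p_n=1$. For $z>0$, Greenwood's lower limit for the
cure proportion is $1-\hat p_n-z\hat s_n$. Its nominal error is $\Pbar(z)$. We
study
\[
e_n(z)=P(p_G>\hat p_n+z\hat s_n)\qquad\text{and}\qquad
\bar e_N(z)=\frac1{\log N}\sum_{n=1}^N\frac{e_n(z)}n .
\]
Under sufficient follow-up, $e_n(z)$ is the probability that the limit exceeds
the cure proportion. Otherwise it is a lower bound for that probability.

The constant in \eqref{E} is defined as follows. For $1<\alpha<2$ and $r\ge0$
let
\begin{equation}\label{g}
g_\alpha(r)=\int_0^\infty\big(e^{-ry-y^2/2}-1+ry\big)\frac{\rmd y}{y^{1+\alpha}}
=\sum_{k\ge0}\frac{(-r)^k}{k!}\,2^{(k-\alpha)/2-1}\,
\Gamma\Big(\frac{k-\alpha}2\Big).
\end{equation}
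This is $\Gamma(-\alpha)e^{r^2/4}D_\alpha(r)$, where $D_\alpha$ is the parabolic
cylinder function.

\begin{lemma}\label{root}
The function $g_\alpha$ is strictly increasing on $[0,\infty)$ and has a zero
$r_\alpha\in(0,1)$. With $r_1=0$ and $r_2=1$, the map $\alpha\mapsto r_\alpha$
is continuous and strictly increasing on $[1,2]$.
\end{lemma}

So $\cE(\alpha,z)$ decreases continuously from $1$ at $\alpha=1$ to $\Pbar(z)$
at $\alpha=2$.

The large sample behaviour of $\hat p_n$ is governed by the iid variables
$W_i=C_i/\Hbar(T_i)$. A generic one, $W$, has mean
\begin{equation}\label{mean}
\Lambda:=EW=\int_0^{\tau_H}\frac{\rmd F^*}{\Fbar^*}=-\log(1-p_G).
\end{equation}
We say that {\it condition} R$(\alpha)$ holds if $P(W>x)$ is regularly varying
with index $-\alpha$ as $x\to\infty$. It is used only to show sharpness and to
justify a correction.

\section{An Exact Formula for Self-Normalised L\'evy Processes}\label{levy}

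When $EW^2=\infty$, the ratio $(p_G-\hat p_n)/\hat s_n$ behaves like
$(n\Lambda-\sum W_i)/(\sum W_i^2)^{1/2}$. Its subsequential limits come from
the following class.

A {\it triplet} $(b,\sigma^2,\nu)$ consists of $b\ge0$, $\sigma^2\ge0$ and a
measure $\nu$ on $(0,\infty)$ with $\int(y\wedge y^2)\nu(\rmd y)<\infty$, not
all zero. Let $(Y_s)_{s\ge0}$ be the L\'evy process with mean $bs$, Gaussian
variance $\sigma^2s$, and only downward jumps, whose sizes have intensity
$\nu$. Let $V_s^2$, with $V_s\ge0$, be $\sigma^2s$ plus the sum of the squared
jumps up to time $s$. For $x,t\ge0$ we have
$E\exp(xY_s-tV_s^2/2)=e^{s\Psi(x,t)}$, where
\[
\Psi(x,t)=bx+\frac{\sigma^2}2(x^2-t)
+\int\big(e^{-xy-ty^2/2}-1+xy\big)\nu(\rmd y).
\]
Put $\psi(x)=\Psi(x,0)$, and let $\phi$ be the standard normal density.

\begin{lemma}\label{psi}
On $(0,\infty)$, $\psi(x)/x$ is nondecreasing and $\psi(x)/x^2$ is
nonincreasing. The function $\Psi(\cdot,t)$ increases strictly from
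$\Psi(0,t)\le0$ to $\infty$. For $x,t>0$,
\begin{equation}\label{sand}
(1-t/x^2)\,\psi(x)\le\Psi(x,t)\le\psi(x)
\end{equation}
and
\begin{equation}\label{heat}
\partial_t\Psi+\tfrac12\partial_x^2\Psi=0 .
\end{equation}
\end{lemma}

\begin{theorem}\label{ident}
For every triplet, $z>0$ and $0<q_1<q_2$,
\begin{equation}\label{id}
\int_0^\infty(e^{-q_1s}-e^{-q_2s})\,P(Y_s>zV_s)\frac{\rmd s}s
=\int_0^\infty\!\!\int_0^\infty z\phi(zr)\,
\one\{q_1<\Psi(r\sqrt t,t)<q_2\}\,\rmd r\,\frac{\rmd t}t .
\end{equation}
\end{theorem}

For example, take the stable triplet $(0,0,cy^{-1-\alpha}\rmd y)$,
$1<\alpha<2$. Then $\Psi(r\sqrt t,t)=ct^{\alpha/2}g_\alpha(r)$, and by scaling
$P(Y_s>zV_s)$ does not depend on $s$. Dividing \eqref{id} by $\log(q_2/q_1)$
gives
\begin{equation}\label{stable}
P(Y_s>zV_s)=\cE(\alpha,z),\qquad z>0 .
\end{equation}

For a general triplet, the right side of \eqref{id} is determined by two level
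curves of $\Psi$. By \eqref{heat}, the growth of $\psi$ controls the chance that
a Brownian motion stays above such a curve. The next lemma compares an
arbitrary curve with a square root boundary. Let $B$ be a standard Brownian
motion and $X_u=e^{-u/2}B(e^u)$ the stationary Ornstein--Uhlenbeck process.

\begin{lemma}\label{ou}
Let $1<\alpha<2$, and let $\rho$ be continuous on $[0,L]$ with
$L^{-1}\int_0^L\rho(u)\,\rmd u>r_\alpha$. Then
$P\big(X_u\ge\rho(u),\ 0\le u\le L\big)\le e^{-\alpha L/2}$.
\end{lemma}

\begin{theorem}\label{extremal}
Fix a triplet and $z>0$.

\noindent{\bf Part (i):} Define $\alpha_N\in[1,2]$ by
$\psi^{-1}(1)/\psi^{-1}(1/N)=N^{1/\alpha_N}$. As $N\to\infty$,
\[
\frac1{\log N}\int_1^NP(Y_s>zV_s)\frac{\rmd s}s\ \ge\ \cE(\alpha_N,z)-o(1).
\]
{\bf Part (ii):} If $P(Y_s>zV_s)\le\Pbar(z)$ for all $s>0$, then $b=0$ and
$\nu=0$.
\end{theorem}

\section{Asymptotic Error of Greenwood's Limit}\label{asym}

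We can now state the main result. Its first part has no tail assumption.

\begin{theorem}[Sharp lower bound]\label{main}
Assume the model of Subsection \ref{model}, with \eqref{A}, and fix $z>0$.

\noindent{\bf Part (i):} For every $\delta>0$,
\begin{equation}\label{lb}
\lim_{N\to\infty}P\big(\bar e_N(z)\ge\cE(\hat\alpha_N,z)-\delta\big)=1 .
\end{equation}
In particular, $\liminf_N\bar e_N(z)\ge\Pbar(z)$.

\noindent{\bf Part (ii):} If $1<\alpha\le2$ and
$\int_0^{\tau_G}\Gbar^{\,1-\alpha}\,\rmd F=\infty$, then
\[
\limsup_{n\to\infty}e_n(z)\ \ge\ \limsup_{N\to\infty}\bar e_N(z)\ \ge\
\cE(\alpha,z).
\]
{\bf Part (iii):} If {\rm R}$(\alpha)$ holds with $1\le\alpha\le2$, then
$\hat\alpha_n\topr\alpha$ and $e_n(z)\to\cE(\alpha,z)$.
\end{theorem}

The second theorem identifies when the nominal error is achieved. Let
\[
v(x)=\int_{\{t:\ \Gbar(t)\ge1/x\}}\frac{\rmd F(t)}{\Gbar(t)} .
\]

\begin{theorem}[Validity at one level]\label{single}
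In the model of Subsection \ref{model}, with \eqref{A}, the following are
equivalent:
\begin{itemize}
\item[(a)] $\limsup_ne_n(z)\le\Pbar(z)$ for at least one $z>0$;
\item[(b)] $v$ is slowly varying at $\infty$;
\item[(c)] $(\hat p_n-p_G)/\hat s_n\todr N(0,1)$.
\end{itemize}
\end{theorem}

For $0<\varepsilon<1/2$, the solution of $\cE(\alpha,z)=\varepsilon$ is
\[
z_\varepsilon(\alpha)=\Pbar^{\,-1}(\alpha\varepsilon/2)/r_\alpha,
\qquad 1<\alpha\le2 .
\]
When $\hat\alpha_n=1$ we take the corrected limit below to be trivial.

\begin{corollary}[Corrected multiplier]\label{corr}
Under the hypotheses of Theorem \ref{main}(ii), every
$z\in(0,z_\varepsilon(\alpha))$ has $\limsup_ne_n(z)>\varepsilon$. If \eqref{A}
holds, and either $v$ is slowly varying or {\rm R}$(\alpha)$ holds for some
$\alpha\in(1,2)$, then
\[
P\big(p_G>\hat p_n+z_\varepsilon(\hat\alpha_n)\hat s_n\big)\to\varepsilon .
\]
\end{corollary}

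\noindent{\bf Remarks.}
(i) If $\tau_G<\tau_F$, then $\hat p_n+z\hat s_n\topr p_G<p$. So, under
\eqref{A}, Greenwood's limit is asymptotically valid for the true cure
proportion, at any one chosen level, if and only if $\tau_F\le\tau_G$ {\it and}
$v$ is slowly varying. Gill's condition is $v(\infty)<\infty$.

(ii) Non-normality alone does not imply undercoverage, since a non-normal law
can have a lighter tail at the relevant quantile. Theorem \ref{single} shows
that, when (b) fails, this cannot rescue any level for all large $n$, however
irregular $F$ and $G$ are.

(iii) Limits formed on the log or log--log scale replace $z$ by $z+o_P(1)$.
Since $\cE$ is continuous, Theorem \ref{main} holds for them as well.

\section{A Rank Version of the $Q_n$ Test}\label{rank}

The statistic $nQ_n$ reflects the level stretch about $M_u(n)$ and counts the
failures in its image $[2M_u(n)-M(n),M_u(n))$. Theorem \ref{main} concerns the
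number of observations on the stretch rather than its length, which suggests
reflecting ranks instead of times. Let $\wQ_n$ be the number of failures among
the $K_n$ observations immediately below $M_u(n)$, or among all those below it
if there are fewer than $K_n$. Put
\[
\Hbar_u(t)=P(T_1>t,C_1=1),\qquad \Hbar_c(t)=P(T_1>t,C_1=0),
\]
and let $\omega(t)=\Hbar_u(t)/\Hbar_c(t)^2\in[0,\infty]$ for $0\le t<\tau_H$.
The next theorem allows $p_G=1$, so it includes the case of no immunes.

\begin{theorem}\label{test}
Assume the iid censoring model with $p_G>0$, and let $k\ge1$ be an integer.

\noindent{\bf Part (i):} If $\omega$ is nondecreasing, then
$P(\wQ_n\ge k)\le(3/4)^k$ for every $n$. If $\omega$ has a finite positive limit
at $\tau_H$, then $P(\wQ_n\ge k)\to(3/4)^k$.

\noindent{\bf Part (ii):} Suppose $\omega$ is monotone near $\tau_H$ or has a
finite limit there. If $\tau_G<\tau_F$, suppose also that
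$\Gbar(\tau_G-x)=O(x)$ as $x\downarrow0$ and that $F$ has a density bounded away
from zero just below $\tau_G$. Then, for $z>0$,
\[
\limsup_{n\to\infty}P\big(\wQ_n\ge k,\ |\hat p_n-p|>z\hat s_n\big)
\le\max\big\{(3/4)^k,\ 2\Pbar(z)\big\}.
\]
{\bf Part (iii):} If $p<1$ and $\tau_F<\tau_G$, then $P(\wQ_n\ge k)\to1$.
\end{theorem}

For instance, report the usual 95\% interval only when $\wQ_n\ge11$. Under the
conditions of Part (ii), the probability of reporting an interval which misses
the true cure proportion is asymptotically at most 5\%, whether or not
follow-up is sufficient.

\section{Examples}\label{ex}

{\it Exponential lifetimes and censoring.} Let $p<1$, and let $F$ and $G$ have
rates $\lambda_F$ and $\lambda_G$. Follow-up is sufficient, because
$\tau_F=\tau_G=\infty$. The $Q_n$ test agrees with probability tending to 1.
Indeed $M(n)/\log n\topr1/\lambda_G$ and
$M_u(n)/\log n\topr1/(\lambda_F+\lambda_G)$, while the spacings between the last
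few failures are $O_P(1)$, so $nQ_n\topr\infty$.

However, R$(\alpha)$ holds with $\alpha=1+\lambda_F/\lambda_G$, so Greenwood's
limit is valid only if $\lambda_F\ge\lambda_G$. When $\lambda_F\le\lambda_G$ the
integral in Theorem \ref{main}(ii) diverges at this $\alpha$, which shows that
Parts (i) and (ii) of that theorem are both attained. In the same range
$\omega$ is nondecreasing, so the finite sample bound for $\wQ_n$ applies.
Table \ref{tab} was calculated from the series \eqref{g}.

\begin{table}[h]
\centering
\begin{tabular}{cccccc}
\hline
$\lambda_F/\lambda_G$ & $\alpha$ & order of $K_n$ & $r_\alpha$ &
$\cE(\alpha,1.96)$ & $z_{0.025}(\alpha)$\\
\hline
$1$   & $2$    & $n^{1/2}$ & $1$     & $0.025$ & $1.96$\\
$3/4$ & $1.75$ & $n^{3/7}$ & $0.785$ & $0.071$ & $2.57$\\
$1/2$ & $1.5$  & $n^{1/3}$ & $0.551$ & $0.187$ & $3.78$\\
$1/4$ & $1.25$ & $n^{1/5}$ & $0.292$ & $0.453$ & $7.37$\\
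\hline
\end{tabular}
\caption{\it Limiting error at nominal level 2.5\%, and the corrected
multiplier.}\label{tab}
\end{table}

{\it Longer tailed lifetimes.} Keep $G$ exponential and $p<1$, and let $F$ be
lognormal, or Weibull with shape below 1. The integral in Theorem
\ref{main}(ii) diverges for every $\alpha>1$. Hence $\limsup_ne_n(z)=1$ for
every $z$, although follow-up is sufficient.

{\it A finite end of follow-up.} Let $\tau_G<\tau_F$, let $F$ have a positive
continuous density at $\tau_G$, and suppose $\Gbar(\tau_G-x)\sim ax^\gamma$ with
$a,\gamma>0$. Then R$(1+1/\gamma)$ holds. The null case of MRS is $\gamma=1$.
There $\omega$ has a finite positive limit and $v$ grows logarithmically, so
Greenwood's limit is valid for $1-p_G$ although Gill's condition fails. For
every $\gamma>1$ it is invalid even for $1-p_G$.

\section{Discussion}\label{disc}

Recent work on follow-up concerns the first step of the analysis. Xie,
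Escobar-Bach and Van Keilegom (2023) test the support condition under a Gumbel
domain assumption. Yuen and Musta (2024) replace it by a quantile condition and
assume a decreasing density. For the second step, Gill (1983), Ying (1989) and
Maller and Zhou (1992) give sufficient conditions for normality, and Chen and Lo
(1997) relate the convergence rate of the KME to integrals like the one in
Theorem \ref{main}(ii). The analogous difficulty for inverse probability
weighting is studied by Khan and Tamer (2010), and by Ma and Wang (2020), who
use subsampling under regular variation. These results do not bound coverage
for arbitrary tails.

The closest probabilistic work is on self-normalised sums. Logan, Mallows, Rice
and Shepp (1973) expressed the limit law under stable attraction through
parabolic cylinder functions and predicted its Gaussian type tails, which Jing,
Shao and Zhou (2008) established. Formula \eqref{stable} is a closed form for
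one side of that law, and serves here to show sharpness. Gin\'e, G\"otze and
Mason (1997) characterised asymptotic normality of Student's statistic, and
(b)$\Leftrightarrow$(c) in Theorem \ref{single} is a censored counterpart of
their theorem. Chistyakov and G\"otze (2004), and Maller and Mason (2013) for
L\'evy processes, characterised the other limits. The contributions here are
the identity \eqref{id} for every triplet, the extremal property in Theorems
\ref{extremal}(i) and \ref{main}, and the sufficiency of the single inequality
(a). None of these presupposes a limit law.

Some of the ingredients are classical. The relation between $P(Y_s>0)$ and the
growth of $\psi$, which is the case $z=0$, is part of fluctuation theory
(Bertoin, 1996, Chapter VII). Integration over $\lambda$ in
$\lambda Y-\lambda^2V^2/2$ is familiar from the method of mixtures (de la
Pe\~na, Klass and Lai, 2004), where it yields inequalities. Martingale
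arguments for square root boundaries go back to Shepp (1967); see also Breiman
(1967). The conditioning behind Theorem \ref{test} is modelled on the sample
splitting used by MRS.

The results have limits. The general lower bound concerns a logarithmic average
or an upper limit, and is not asserted for each $n$. It counts errors in one
direction, so for a two-sided interval it bounds only part of the error. The
correction is proved only under the conditions of Corollary \ref{corr}, and
$\hat\alpha_n$ in general converges only at a logarithmic rate. We have not
studied its accuracy in samples of moderate size.

\appendix
\renewcommand{\thesection}{S}
\section{Supplement: Proofs}

Throughout, $h(y)=e^{-y}-1+y=y^2\int_0^1(1-u)e^{-uy}\rmd u$. Thus $h(y)/y^2$
decreases, $h(y)/y$ increases by convexity, and
\begin{equation}\label{h}
h(y)\ge\tfrac12y^2e^{-y},\qquad e^{-1}(y\wedge y^2)\le h(y)\le y\wedge y^2 .
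\end{equation}
For Karamata's theorem see Bingham, Goldie and Teugels (1987).

\subsection{Proofs of Lemmas \ref{root} and \ref{psi}}

\begin{proof}[Proof of Lemma \ref{root}]
Let $k_r(y)=e^{-ry-y^2/2}-1+ry$. For $y>0$ it increases strictly in $r\ge0$.
Also $k_r(0)=k_r'(0)=0$, and $k_r''(y)$ has the sign of $(r+y)^2-1$. So
$k_0<0<k_1$ on $(0,\infty)$, which proves the first assertion.

For $0<r<1$, $k_r$ changes sign once, from negative to positive, at some $y_0$.
Taking $r=r_\alpha$ and $\alpha<\alpha'<2$ gives
\[
g_{\alpha'}(r_\alpha)=\int_0^\infty k_{r_\alpha}(y)
\big(y^{\alpha-\alpha'}-y_0^{\alpha-\alpha'}\big)y^{-1-\alpha}\rmd y<0,
\]
so $r_{\alpha'}>r_\alpha$. Finally, $(\alpha-1)(2-\alpha)g_\alpha(r)$ is
continuous in $\alpha$. It tends to $r$ as $\alpha\downarrow1$ and to
$(r^2-1)/2$ as $\alpha\uparrow2$, because $k_r(y)/y\to r$ at $\infty$ and
$k_r(y)/y^2\to(r^2-1)/2$ at $0$. Continuity of $r_\alpha$ on $[1,2]$ follows.
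\end{proof}

\begin{proof}[Proof of Lemma \ref{psi}]
The first assertion follows from
$\psi(x)=bx+\sigma^2x^2/2+\int h(xy)\nu(\rmd y)$. By \eqref{h},
\[
0\le\psi(x)-\Psi(x,t)\le\frac t2\Big(\sigma^2+\int y^2e^{-xy}\nu(\rmd y)\Big)
\le\frac t{x^2}\psi(x).
\]
This is \eqref{sand}, and it shows that $\Psi(x,t)\to\infty$ as $x\to\infty$.
On $(0,\infty)^2$ we may differentiate under the integral, obtaining
$\partial_x\Psi=b+\sigma^2x+\int y(1-e^{-xy-ty^2/2})\nu(\rmd y)>0$ and
$\partial_x^2\Psi=\sigma^2+\int y^2e^{-xy-ty^2/2}\nu(\rmd y)=-2\partial_t\Psi$.
\end{proof}

\subsection{Proof of Theorem \ref{ident}}

Let $f(x)=z(2x-z^2)^{-1/2}$ for $x>z^2/2$, and $f(x)=0$ otherwise. We use two
integrals:
\begin{align}
\int_0^\infty f\big(\lambda Y-\tfrac12\lambda^2V^2\big)\frac{\rmd\lambda}\lambda
&=\pi\,\one\{Y>zV\},&&Y\in\mathbb R,\ V\ge0,\label{i1}\\
\int_0^\infty f(x)e^{-\kappa x}\frac{\rmd x}x
&=2\pi\,\Pbar(z\sqrt\kappa),&&\kappa>0.\label{i2}
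\end{align}
For \eqref{i1}, put $w=1/\lambda$. The integral becomes
$\int z(2Yw-V^2-z^2w^2)^{-1/2}\rmd w$, taken over those $w>0$ at which the
quadratic is positive. This set is empty unless $Y>zV$. In that case it is the
interval between the roots $0\le w_1<w_2$, and the integral is
$\int_{w_1}^{w_2}\{(w-w_1)(w_2-w)\}^{-1/2}\rmd w=\pi$.

For \eqref{i2}, put $x=z^2(1+u^2)/2$ and $a=z\sqrt\kappa$. The left side becomes
the familiar integral $2\int_0^\infty e^{-a^2(1+u^2)/2}(1+u^2)^{-1}\rmd u$. Its
derivative in $a$ is $-2\pi\phi(a)$ and it vanishes as $a\to\infty$.

Fix $\lambda>0$. The L\'evy process $\xi_s=\lambda Y_s-\lambda^2V_s^2/2$ has no
positive jumps. Its Laplace exponent
$\kappa\mapsto\Psi(\kappa\lambda,\kappa\lambda^2)$ is convex, vanishes at $0$,
and tends to $\infty$ by \eqref{sand}. So it takes each value $q>0$ at a unique
point $\kappa_\lambda(q)>0$, and is smaller before that point and larger after
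it. Let $\eta_x=\inf\{s:\xi_s>x\}$. By Theorem VII.1 and Corollary VII.3
(Kendall's identity) of Bertoin (1996),
\[
Ee^{-q\eta_x}=e^{-x\kappa_\lambda(q)},\qquad
s\,P(\eta_x\in\rmd s)\,\rmd x=x\,P(\xi_s\in\rmd x)\,\rmd s
\quad\text{on }(0,\infty)^2 .
\]
(Both are immediate if $\xi$ is a pure drift.) With \eqref{i2} these give
\[
\int_0^\infty e^{-qs}Ef(\xi_s)\frac{\rmd s}s
=\int_0^\infty f(x)e^{-x\kappa_\lambda(q)}\frac{\rmd x}x
=2\pi\,\Pbar\big(z\sqrt{\kappa_\lambda(q)}\,\big).
\]
Subtracting the values at $q_1$ and $q_2$, we get
\[
\int_0^\infty(e^{-q_1s}-e^{-q_2s})Ef(\xi_s)\frac{\rmd s}s
=2\pi\int_0^\infty z\phi(zr)\,
\one\{q_1<\Psi(r^2\lambda,r^2\lambda^2)<q_2\}\,\rmd r .
\]
Integrate against $\rmd\lambda/(\pi\lambda)$. All integrands are nonnegative, so
the order of integration is immaterial. On the left use \eqref{i1}. On the
right put $t=r^2\lambda^2$, so that $\rmd t/t=2\,\rmd\lambda/\lambda$. The
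result is \eqref{id}. \qed

\subsection{Proof of Lemma \ref{ou}}

Call the probability $P_0$, and fix $r$ with
$r_\alpha<r<L^{-1}\int_0^L\rho$. Let $k\ge1$ and let $m$ be a power of 2. Put
$c_j=\rho(jL/m)$ for $0\le j<m$, and extend $(c_j)$ with period $m$.

Slepian's (1962) inequality says that increasing the correlations of a centred
Gaussian vector, with variances fixed, cannot decrease its orthant
probabilities. The correlations of $X$ are positive. Comparison with $k+1$
independent blocks of length $m$ therefore gives
\[
P\big(X_{jL/m}\ge c_j,\ 0\le j<(k+1)m\big)\ge P_0^{k+1}.
\]
By stationarity, for each $l=0,\dots,m-1$,
\[
P\big(X_{jL/m}\ge c_{j+l},\ 0\le j\le km\big)\ge P_0^{k+1}.
\]
A Gaussian orthant probability is a log-concave function of the vector of
thresholds (Pr\'ekopa, 1973). So the same lower bound holds for the average of
these $m$ threshold vectors. Every coordinate of the average equals
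$m^{-1}\sum_{j<m}c_j$, which exceeds $r$ for large $m$. Letting $m\to\infty$ and
using path continuity,
\begin{equation}\label{flat}
P(X_u\ge r,\ 0\le u\le kL)\ge P_0^{k+1}.
\end{equation}

Now apply \eqref{heat} to the stable triplet. By It\^o's formula, on
$\{B(1)\ge r\}$ the process $t^{\alpha/2}g_\alpha(B(t)/\sqrt t)$, $t\ge1$,
stopped when $B(t)$ first falls below $r\sqrt t$, is a positive local
martingale. Hence it is a supermartingale, and
\[
e^{\alpha kL/2}g_\alpha(r)\,P(X_u\ge r,\ 0\le u\le kL)
\le E\big[g_\alpha(B(1));B(1)\ge r\big]<\infty .
\]
Combine this with \eqref{flat}, take $k$th roots and let $k\to\infty$. \qed

\subsection{Proof of Theorem \ref{extremal}}

Write $I$ for the common value in \eqref{id}, and $\theta_i=\psi^{-1}(q_i)$.

{\it Part (i).} Take $q_1=1/N$ and $q_2=1$. Lemma \ref{psi} gives
$N^{1/2}\le\theta_2/\theta_1\le N$, so $\alpha_N\in[1,2]$. Since
$\int_0^\infty|e^{-s/N}-e^{-s}-\one_{[1,N]}(s)|\,\rmd s/s$ is bounded in $N$, it
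suffices to prove the inequality for $I/\log N$.

Put $t_i=\theta_i^2$ and $L=\log(t_2/t_1)=(2/\alpha_N)\log N$. Let $x_i(t)$
solve $\Psi(x_i(t),t)=q_i$. It is continuous in $t$, and $x_i(t)\ge\theta_i$ by
\eqref{sand}. Integrating over $r$ in \eqref{id},
\[
I=\int_0^\infty\Big\{\Pbar\Big(\frac{zx_1(t)}{\sqrt t}\Big)
-\Pbar\Big(\frac{zx_2(t)}{\sqrt t}\Big)\Big\}\frac{\rmd t}t .
\]
The integrand is nonnegative, so we may restrict to $[t_1,t_2]$. There the
second term contributes at most
$c(z)=\int_0^1\Pbar(z/\sqrt u)\,\rmd u/u<\infty$. Define
$\rho(u)=x_1(t)/\sqrt t$ at $t=t_1e^u$, and let $\bar\rho_N$ be its average over
$[0,L]$. As $\Pbar$ is convex on $[0,\infty)$,
\begin{equation}\label{jensen}
I\ge L\,\Pbar(z\bar\rho_N)-c(z).
\end{equation}

We need two facts about $\rho$. First, for $r\ge1$ and $t=t_1e^u$, $u\ge0$,
Lemma \ref{psi} gives
\begin{equation}\label{grow}
\Psi(r\sqrt t,t)\ge(1-r^{-2})\,re^{u/2}q_1\ge(r-1)e^{u/2}q_1 .
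\end{equation}
Hence $\rho(u)\le1+e^{-u/2}$ and $\bar\rho_N\le1+2/L$.

Second, let $A=\{B(t)\ge x_1(t),\ t_1\le t\le t_2\}$. By Brownian scaling,
$P(A)=P(X_u\ge\rho(u),\,0\le u\le L)$. On $\{B(t_1)\ge3\sqrt{t_1}\}$ consider
$\Psi(B(t),t)-q_1$, $t_1\le t\le t_2$, stopped on reaching $0$. It starts at a
value at least $q_1$, by \eqref{grow}. It is a local martingale by \eqref{heat}.
It is a martingale because $\Psi(x,t)\le\psi(x)\le1+x^2/t_2$ for $x\ge0$.
Therefore, for every $\delta\in(0,1)$,
\[
\Pbar(3)/N\le E\big[1+B(t_2)^2/t_2;\,A\big]\le c_\delta P(A)^{1-\delta}
\]
by H\"older's inequality, with $c_\delta$ depending only on $\delta$. Thus
$P(A)\ge N^{-1-o(1)}$.

Take any sequence $N\to\infty$ along which $\alpha_N\to\alpha_*$ and
$\bar\rho_N\to\rho_*\le1$. Suppose $\rho_*>r_{\alpha_*}$. Then $\alpha_*<2$, and
Lemma \ref{root} provides $\alpha\in(\alpha_*,2)$ with $r_\alpha<\rho_*$. Lemma
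\ref{ou} gives $P(A)\le N^{-\alpha/\alpha_N}$ eventually, a contradiction. So
$\rho_*\le r_{\alpha_*}$, and \eqref{jensen} yields
$\liminf I/\log N\ge\cE(\alpha_*,z)$ along the sequence. Every sequence has a
subsequence of this kind, which proves Part (i).

{\it Part (ii).} Let
$\ell(r)=\int_0^\infty\one\{q_1<\Psi(r\sqrt t,t)<q_2\}\,\rmd t/t-\log(q_2/q_1)$.
The hypothesis gives $I\le\Pbar(z)\log(q_2/q_1)$. Discarding $r\le1$ in
\eqref{id}, we obtain
\begin{equation}\label{neg}
\int_1^\infty z\phi(zr)\,\ell(r)\,\rmd r\le0\qquad\text{for all }q_1<q_2 .
\end{equation}
For $r>1$, Lemma \ref{psi} shows that the indicator equals 1 whenever
$\theta_1/(1-r^{-2})<r\sqrt t<\theta_2$. Hence
\begin{equation}\label{ell}
\ell(r)\ge D+2\log(1-r^{-2}),\qquad
D:=\log\frac{\psi(\theta_1)/\theta_1^2}{\psi(\theta_2)/\theta_2^2}\ge0 .
\end{equation}
The function $\log(1-r^{-2})$ is integrable on $(1,\infty)$, so \eqref{neg}
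bounds $D$ uniformly in $q_1,q_2$. Thus the limits $c_0$ and $c_\infty$ of
$\psi(x)/x^2$ at $0$ and $\infty$ are finite and positive. This forces $b=0$,
and
\[
2c_0=\sigma^2+\int y^2\nu(\rmd y),\qquad 2c_\infty=\sigma^2 .
\]

Fix $r>1$. The function $\Psi(r\sqrt t,t)/t$ is positive and continuous. Its
integral term has integrand between $0$ and $h(r\sqrt t\,y)/t\le r^2y^2$. By
dominated convergence, the function tends to $(r^2-1)c_0$ as $t\to0$ and to
$(r^2-1)c_\infty$ as $t\to\infty$. Consequently
$\ell(r)\to\log(c_0/c_\infty)$ as $q_1\to0$ and $q_2\to\infty$. Fatou's lemma
applies in \eqref{neg} because of \eqref{ell}, and gives $c_0\le c_\infty$. So
$\nu=0$. \qed

\subsection{From the KME to a L\'evy process}

Assume \eqref{A}, so that $0<\Lambda<\infty$, and let $W_n^*=\max_{i\le n}W_i$.
The variables $\zeta_i=\Hbar(T_i)$ are iid uniform, and $R_i/n$ is their
empirical distribution function $\Gamma_n$ evaluated at $\zeta_i$. If
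$d_n\to\infty$, then $\sup_{d_n/n\le y\le1}|\Gamma_n(y)/y-1|\topr0$ (Wellner,
1978). Since $EW<\infty$, we have $\min_{C_i=1}n\zeta_i=n/W_n^*\topr\infty$. So
$R_i/(n\zeta_i)\topr1$ uniformly over uncensored observations, and
\begin{equation}\label{ratio}
K_n+1=(1+o_P(1))\frac n{W_n^*}\topr\infty,\qquad
n^2\hat\sigma_n^2=(1+o_P(1))\sum_{i\le n}W_i^2 .
\end{equation}
In particular,
\begin{equation}\label{ahat2}
1/\hat\alpha_n=\max\{1/2,\ \log W_n^*/\log n\}+o_P(1).
\end{equation}

Because $(1-p_G)\Gbar\le\Hbar\le\Gbar$, the moment $EW^\alpha$ is finite exactly
when $\int_0^{\tau_G}\Gbar^{\,1-\alpha}\rmd F$ is. If $EW^2<\infty$, that is,
$v(\infty)<\infty$, the classical theorem (Gill, 1983; Ying, 1989; Maller and
Zhou, 1992) states that $\sqrt n(\hat p_n-p_G)\todr N(0,(1-p_G)^2EW^2)$. With
\eqref{ratio}, this gives (a), (b) and (c) of Theorem \ref{single}. Also
$\hat\alpha_n\topr2$ by \eqref{ahat2}. So all results of Section \ref{asym} hold
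in this case.

{\it From here until Subsection \ref{pfrank} we assume $EW^2=\infty$.} Let
$(Y^W,V^W)$ and $\psi_W(x)=Eh(xW)$ belong to the triplet with $b=\sigma=0$ and
$\nu$ equal to the law of $W$ restricted to $(0,\infty)$. Define $a_n$ by
$n\psi_W(1/a_n)=1$. As $x\downarrow0$, $\psi_W(x)/x\to0$ and
$\psi_W(x)/x^2\to\infty$. Hence $a_n/n\to0$ and $a_n/\sqrt n\to\infty$. Lemma
\ref{psi} gives $1\le a_{n'}/a_n\le n'/n$ for $n'\ge n$. By \eqref{h},
\begin{equation}\label{trunc}
E[W^2;W\le a_n]\le ea_n^2/n,\qquad E[W;W>a_n]\le ea_n/n .
\end{equation}
Splitting the $W_i$ at $a_n$ shows that $n\Lambda-\sum W_i$,
$(\sum W_i^2)^{1/2}$ and $W_n^*$ are all $O_P(a_n)$.

\begin{lemma}\label{lin}
Let $S_n=n(p_G-\hat p_n)/(1-\hat p_n)$. Then
$S_n=n\Lambda-\sum_{i\le n}W_i+o_P(a_n)$.
\end{lemma}

\begin{proof}
Given $(\zeta_i,C_i)$, the variable $R_i-1$ is binomial$(n-1,\zeta_i)$. When
$n\zeta_i\ge1$, the conditional moments satisfy
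\[
E(R_i-n\zeta_i)^2\le2n\zeta_i,\qquad
ER_i^{-2}\le2E\{R_i(R_i+1)\}^{-1}\le2(n\zeta_i)^{-2}.
\]
By Cauchy--Schwarz, the conditional mean of $|n/R_i-1/\zeta_i|$ is then at most
$2n^{-1/2}\zeta_i^{-3/2}$. So, for $0<\delta<1$,
\[
E\sum_{i\le n}\Big|\frac{nC_i}{R_i}-W_i\Big|\one\{W_i\le\delta n\}
\le2\sqrt n\,E[W^{3/2};W\le\delta n].
\]
Split the last expectation at a constant $d$ and at $a_n$, and use
Cauchy--Schwarz on the middle range. By \eqref{trunc}, the right side is at most
\[
2\sqrt n\,d^{3/2}+2a_n\big(eE[W;W>d]\big)^{1/2}+2e\sqrt\delta\,a_n .
\]
Also $P(W_n^*>\delta n)\to0$. Let $n\to\infty$, then $d\to\infty$ and
$\delta\to0$. This proves $n\sum C_i/R_i=\sum W_i+o_P(a_n)$.

Put $\hat\Lambda_n=-\log(1-\hat p_n)$. When $K_n\ge1$ we have
$0\le\hat\Lambda_n-\sum C_i/R_i\le\hat\sigma_n^2$, and
$n\hat\sigma_n^2=O_P(a_n^2/n)=o_P(a_n)$. Hence
$n(\Lambda-\hat\Lambda_n)=n\Lambda-\sum W_i+o_P(a_n)$, which is $O_P(a_n)$.
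Finally $S_n=n(1-e^{-(\Lambda-\hat\Lambda_n)})$ and $a_n/n\to0$.
\end{proof}

The measures $\mu_n(\rmd y)=nh(y)P(W/a_n\in\rmd y)$ are probabilities on the
compact space $[0,\infty]$. Every sequence of them therefore has a weakly
convergent subsequence. With a limit $\mu$ we associate the triplet
$b=\mu\{\infty\}$, $\sigma^2=2\mu\{0\}$, and $\nu(\rmd y)=\mu(\rmd y)/h(y)$ on
$(0,\infty)$.

\begin{lemma}\label{conv}
Suppose $\mu_n\to\mu$ along a sequence $n\to\infty$, and let $(Y,V)$ have the
associated triplet. If $n'/n\to s\in(0,\infty)$, then
$a_n^{-1}(Y^W_{n'},V^W_{n'})\todr(Y_s,V_s)$. If the $n'$ are integers, then also
$a_n^{-1}(S_{n'},n'\hat\sigma_{n'})\todr(Y_s,V_s)$, and
\begin{equation}\label{port}
\liminf e_{n'}(z)\ge P(Y_s>zV_s).
\end{equation}
\end{lemma}

\begin{proof}
For real $u,w$ let $\chi(y)=e^{-iuy+iwy^2}-1+iuy$. The ratio $\chi/h$ extends
continuously to $[0,\infty]$, with values $2iw-u^2$ at $0$ and $iu$ at $\infty$.
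Thus
\[
nE\chi(W/a_n)\to iub+\sigma^2(iw-u^2/2)+\int\chi\,\rmd\nu,
\]
which is the characteristic exponent of $(Y,V^2)$. The pair
$(Y_{n'}^W/a_n,(V_{n'}^W/a_n)^2)$ has characteristic function
$\exp\{n'E\chi(W/a_n)\}$, which gives the first assertion. The pair
$((\Lambda-W)/a_n,W^2/a_n^2)$ has characteristic function
\[
e^{iu\Lambda/a_n}\big(1-iu\Lambda/a_n+E\chi(W/a_n)\big)
=1+E\chi(W/a_n)+o(1/n),
\]
since $a_n^{-2}=o(1/n)$. Raise this to the power $n'$, and use Lemma \ref{lin}
and \eqref{ratio}, to get the second assertion. When $K_n\ge1$, the event
defining $e_n(z)$ is $\{S_n>zn\hat\sigma_n\}$. So \eqref{port} is the
portmanteau inequality for an open set.
\end{proof}

\subsection{Proofs of Theorems \ref{single} and \ref{main} and Corollary
\ref{corr}}

\begin{proof}[Proof of Theorem \ref{single}]
Let $v_W(x)=E[W^2;W\le x]$. Since $EW^2=\infty$,
\[
v_W(x)\sim\frac p{(1-p_G)^2}\int_{\{\Hbar\ge1/x\}}\frac{\rmd F}{\Gbar},
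\]
and the last integral lies between $v((1-p_G)x)$ and $v(x)$. So $v$ is slowly
varying exactly when $v_W$ is.

Assume (a), and let $\mu$ be any limit point of $(\mu_n)$. By \eqref{port} with
$n'=\lfloor ns\rfloor$, we have $P(Y_s>zV_s)\le\Pbar(z)$ for all $s>0$. Theorem
\ref{extremal}(ii) shows that $\mu$ is the unit mass at $0$. So the whole
sequence converges to that mass, and for every $x>0$,
\[
na_n^{-2}v_W(xa_n)=\int_{[0,x]}\frac{y^2}{h(y)}\,\mu_n(\rmd y)\to2 .
\]
Since $v_W$ is monotone and $a_{n+1}/a_n\to1$, it is slowly varying. This is
(b).

Assume (b). Karamata's theorem gives $xE[W;W>x]=o(v_W(x))$. By \eqref{h} and
\eqref{trunc},
$\mu_n(\delta,\infty]\le na_n^{-1}E[W;W>\delta a_n]\to0$ for each $\delta>0$.
Lemma \ref{conv} therefore applies with the triplet $(0,2,0)$, and gives (c).
Clearly (c) implies (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
{\it Part (i).} Let $z'>z$. We claim that
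\begin{equation}\label{transfer}
\liminf_{s\to\infty}\big\{e_{\lfloor s\rfloor}(z)-P(Y_s^W>z'V_s^W)\big\}\ge0 .
\end{equation}
It is enough to consider sequences along which $\mu_{\lfloor s\rfloor}$
converges. For the limit process, $V_1=0$ can occur with positive probability
only if $\sigma=0$ and $\nu$ is finite. On that event there has been no jump,
and $Y_1=b+\int y\,\nu(\rmd y)>0$. So $Y_1\ge z'V_1$ implies $Y_1>zV_1$ almost
surely. Lemma \ref{conv} now gives
\[
\liminf e_{\lfloor s\rfloor}(z)\ge P(Y_1>zV_1)\ge P(Y_1\ge z'V_1)
\ge\limsup P(Y_s^W>z'V_s^W),
\]
which proves \eqref{transfer}.

Apply Theorem \ref{extremal}(i) to $(Y^W,V^W)$, for which
$N^{1/\alpha_N}=a_N/a_1$. Since
$\sum_{n\le N}e_n(z)/n\ge\int_1^Ne_{\lfloor s\rfloor}(z)\,\rmd s/s$, it follows
from \eqref{transfer} that $\bar e_N(z)\ge\cE(\alpha_N,z')-o(1)$. As
$|\cE(\alpha,z')-\cE(\alpha,z)|\le z'-z$ for all $\alpha\in[1,2]$, we may let
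$z'\downarrow z$:
\begin{equation}\label{det}
\bar e_N(z)\ge\cE(\alpha_N,z)-o(1).
\end{equation}
From $W_N^*=O_P(a_N)$ and \eqref{ahat2} we have
$\hat\alpha_N\ge\alpha_N-o_P(1)$. Since $\cE(\cdot,z)$ is decreasing and
uniformly continuous, \eqref{lb} follows.

{\it Part (ii).} Here $EW^\alpha=\infty$. Suppose
$\liminf\alpha_N>\alpha'>\alpha$. Then $a_N\le N^{1/\alpha'}$ eventually, and
\eqref{trunc} gives $P(W>N^{1/\alpha'})\le e/N$. This makes $EW^\alpha$ finite,
a contradiction. So $\liminf\alpha_N\le\alpha$, and \eqref{det} gives the second
inequality. The first holds for any logarithmic average.

{\it Part (iii).} Under R$(\alpha)$ we have $\log W_n^*/\log n\topr1/\alpha$, so
$\hat\alpha_n\topr\alpha$. For the error we use Karamata's theorem in three
cases.

If $\alpha=2$, then $v_W$ is slowly varying and Theorem \ref{single} applies.

If $1<\alpha<2$, then $x^{-2}v_W(x)$ and $x^{-1}E[W;W>x]$ are asymptotic to
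constant multiples of $P(W>x)$. So $\mu_n$ converges to the probability on
$(0,\infty)$ proportional to $h(y)y^{-1-\alpha}\rmd y$, whose triplet is stable.
Then $V_1>0$ almost surely, and $P(Y_1=zV_1)=0$ because \eqref{stable} is
continuous in $z$. Lemma \ref{conv} gives $e_n(z)\to\cE(\alpha,z)$.

If $\alpha=1$, then $x^{-2}v_W(dx)=O(P(W>x))=o(x^{-1}E[W;W>x])$ for each fixed
$d>0$. By \eqref{h} and \eqref{trunc}, $\mu_n[0,d]\to0$. The limit has $Y_1=1$
and $V_1=0$, so $e_n(z)\to1=\cE(1,z)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corr}]
The first assertion follows from Theorem \ref{main}(ii), as $\cE(\alpha,\cdot)$
is strictly decreasing for $\alpha>1$. If $v$ is slowly varying, $W$ has all
moments of order below 2, so $\hat\alpha_n\topr2$; put $\alpha=2$ in that case.
In both cases $z_\varepsilon(\hat\alpha_n)\topr z_\varepsilon(\alpha)$ and
$e_n(z)\to\cE(\alpha,z)$ for every $z>0$. Compare with the constant multipliers
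$z_\varepsilon(\alpha)\pm\delta$ and let $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem \ref{test}}\label{pfrank}

{\it Part (i).} The event $\{\wQ_n\ge k\}$ requires at least $k+1$ failures.
Condition on the $(k+1)$th largest failure time, $t$, and on the number $m$ of
censored observations above $t$. The $k$ failures and $m$ censored observations
above $t$ are then independent, with tails $\Hbar_u/\Hbar_u(t)$ and
$\Hbar_c/\Hbar_c(t)$ respectively.

There are $k+m-K_n$ observations in $[t,M_u(n))$. So $\wQ_n\ge k$ exactly when
$K_n\ge j:=\lceil(m+k)/2\rceil$, which is impossible unless $m\ge k$. For
$m\ge k$, let $t'$ be the $j$th largest censored observation and $i=m+1-j$. Then
$Z=\Hbar_c(t')/\Hbar_c(t)$ is Beta$(j,i)$. The event says that all $k$ failures
precede $t'$, so its conditional probability is
\begin{equation}\label{cond}
E\big(1-Z^2\omega(t')/\omega(t)\big)^k .
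\end{equation}

Let $J_l=E(1-Z^2)^l$. For $0\le l<k$, the ratio $J_{l+1}/J_l$ is 1 minus the
second moment of the density on $(0,1)$ proportional to
\[
\{x(1-x)\}^{i-1+l}\cdot x^{j-i-l}(1+x)^l .
\]
The first factor is symmetric about $1/2$. The second is nondecreasing, because
$j-i\ge k-1$. So the mean is at least $1/2$ and the second moment is at least
$1/4$. Hence $J_k\le(3/4)^k$. When $\omega$ is nondecreasing, \eqref{cond} is at
most $J_k$, which proves the finite sample bound.

If $\omega$ has a finite positive limit, then $t\topr\tau_H$. Also
$n\Hbar_u(t)$ is bounded away from $0$ in probability, so
$n\Hbar_c(t)\topr\infty$ and $m\topr\infty$. Thus $Z\topr1/2$ and
$\omega(t')/\omega(t)\topr1$, and the mean of \eqref{cond} tends to $(3/4)^k$.

{\it Part (ii).} Suppose first that $\omega$ does not tend to $0$. By
hypothesis, for each $\delta\in(0,1)$ there is $t_0<\tau_H$ such that
$\omega(t')\ge(1-\delta)\omega(t)>0$ whenever $t_0\le t\le t'<\tau_H$. The
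$(k+1)$th largest failure exceeds $t_0$ with probability tending to 1, and then
\eqref{cond} is at most $J_k+k\delta$. So $\limsup P(\wQ_n\ge k)\le(3/4)^k$.

Suppose next that $\omega\to0$. If $\Hbar(t)=1/x$, then
$P(W>x)=\Hbar_u(t)\le\omega(t)x^{-2}$. Thus $EW<\infty$, and $p_G<1$ by
\eqref{mean}. Also $E[W^2;x<W\le2x]\to0$, so $v$ is slowly varying. Theorem
\ref{single} gives $P(|\hat p_n-p_G|>z\hat s_n)\to2\Pbar(z)$.

It remains to show that $p_G=p$ in this case. If $\tau_G<\tau_F$, put
$A(x)=\int_0^x\Gbar(\tau_G-y)\,\rmd y$. For small $x$ and some $c>0$ we have
$\Hbar_u(\tau_G-x)\ge cA(x)$ and $\Hbar_c(\tau_G-x)\le A'(x)$. So $\omega\to0$
forces $(\sqrt A\,)'\to\infty$, and hence $A(x)/x^2\to\infty$, as
$x\downarrow0$. This contradicts $\Gbar(\tau_G-x)=O(x)$.

{\it Part (iii).} Here $\Hbar(\tau_F)>0$. Choose $t<\tau_F$ with
$\Hbar(t)<2\Hbar(\tau_F)$. With probability tending to 1, $(t,\tau_F]$ contains
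fewer observations than $(\tau_F,\infty)$, and hence fewer than $K_n$. Then
$\wQ_n$ counts all but one of the failures in $(t,\tau_F]$. Their number tends
to infinity, because $\Hbar_u(t)>0$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bertoin, J. (1996). {\it L\'evy Processes}. Cambridge University Press.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). {\it Regular
Variation}. Cambridge University Press.

Breiman, L. (1967). First exit times from a square root boundary. {\it Proc.
Fifth Berkeley Symp. Math. Statist. Probab.} 2(2), 9--16.

Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the
product-limit estimator: strong and weak laws. {\it Ann. Statist.} 25,
1050--1087.

Chistyakov, G. P. and G\"otze, F. (2004). Limit distributions of Studentized
means. {\it Ann. Probab.} 32, 28--77.

de la Pe\~na, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized
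processes: exponential inequalities, moment bounds and iterated logarithm laws.
{\it Ann. Probab.} 32, 1902--1933.

Gill, R. (1983). Large sample behaviour of the product-limit estimator on the
whole line. {\it Ann. Statist.} 11, 49--58.

Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student
$t$-statistic asymptotically standard normal? {\it Ann. Probab.} 25, 1514--1531.

Jing, B.-Y., Shao, Q.-M. and Zhou, W. (2008). Towards a universal
self-normalized moderate deviation. {\it Trans. Amer. Math. Soc.} 360,
4263--4285.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions,
and inverse weight estimation. {\it Econometrica} 78, 2021--2042.

Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit
distributions of self-normalized sums. {\it Ann. Probab.} 1, 788--809.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability
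weighting. {\it J. Amer. Statist. Assoc.} 115, 1851--1860.

Maller, R. and Mason, D. M. (2013). A characterization of small and large time
limit laws for self-normalized L\'evy processes. In {\it Limit Theorems in
Probability, Statistics and Number Theory}. Springer.

Maller, R., Resnick, S. and Shemehsavar, S. (2021). Exact and asymptotic tests
for sufficient followup in censored survival data. arXiv:2109.02817.

Maller, R., Resnick, S., Shemehsavar, S. and Zhao, M. (2024). Mixture cure
model methodology in survival analysis: some recent results for the one-sample
case. {\it Statist. Surv.} 18, 82--138.

Maller, R. A. and Zhou, S. (1992). Estimating the proportion of immunes in a
censored sample. {\it Biometrika} 79, 731--739.

Maller, R. A. and Zhou, S. (1994). Testing for sufficient follow-up and
outliers in survival data. {\it J. Amer. Statist. Assoc.} 89, 1499--1506.

Maller, R. A. and Zhou, X. (1996). {\it Survival Analysis with Long-Term
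Survivors}. Wiley.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta
Sci. Math. (Szeged)} 34, 335--343.

Shepp, L. A. (1967). A first passage problem for the Wiener process. {\it Ann.
Math. Statist.} 38, 1912--1914.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. {\it Bell
System Tech. J.} 41, 463--501.

Wellner, J. A. (1978). Limit theorems for the ratio of the empirical
distribution function to the true distribution function. {\it Z. Wahrsch. Verw.
Gebiete} 45, 73--88.

Xie, P., Escobar-Bach, M. and Van Keilegom, I. (2023). Testing for sufficient
follow-up in censored survival data by using extremes. arXiv:2309.00868.

Ying, Z. (1989). A note on the asymptotic properties of the product-limit
estimator on the whole line. {\it Statist. Probab. Lett.} 7, 311--314.

Yuen, T. P. and Musta, E. (2024). Testing for sufficient follow-up in survival
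data with a cure fraction. arXiv:2403.16832.

\endgroup
\end{document}
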